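# A Short Proof of the Index Theorem for Randomly Evolving Forests

Claude

*Autonomous unpublished manuscript*

**Summary.** A decision maker tests the edges of a finite forest one at a time. Each test yields a reward and then either ends the process or opens a random set of further edges. Presman and Sonin proved that it is optimal always to test an available edge of largest index. We derive their theorem from one observation. If a price is charged for termination, the loss caused by testing a given edge first does not depend on the price, as long as the price does not exceed the index of that edge. The price can therefore be raised to the largest available index, where the problem is trivial. The proof needs no interchange argument, no reduction of the forest and no formula for the optimal value. It covers the problems with and without quitting, attainment of the index, arbitrary ties, infinite indices and uniqueness.

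*Key words:* Markov decision process, forest, Gittins index, priority rule, retirement reward.

## 1 Introduction

Our aim is to give a simpler proof of Theorem 1 of Presman and Sonin [6]. That theorem extends Mitten's rule for ordering independent trials [5], as well as the linear-utility case of the result of Denardo, Rothblum and Van der Heyden [2] on search in a forest. It is closely related to the index theorem of Gittins and Jones [3] and to its versions for branching bandits [4, 12, 14].

The short proofs of such results follow three main lines.

The first combines an interchange argument with induction on the size of the problem. The proof in [6] is of this kind. So is the short proof of Sethuraman and Tsitsiklis [7] for search in a forest, which follows [9]: one shows that a certain edge deserves top priority, eliminates it, and repeats the argument in a reduced model.

The second line, due to Weber [11], bounds the reward of every strategy by a sum of charges. One then shows that the index rule both attains this bound and maximizes it. Zhang [15] recently carried this out for search on trees.

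The third line, due to Whittle [13], introduces a retirement reward, finds a formula for the optimal value and verifies the Bellman equation. See also Tsitsiklis [8] and, for a recent probabilistic form, Vu et al. [10].

We borrow Whittle's parameter, and our first step follows [8]. After that, the only tool needed is that a continuous function on an interval with finitely many values is constant. From outside this paper we use only finite-horizon dynamic programming.

Section 2 contains the model and the theorem. Section 3 shows the idea on two edges. Section 4 proves three lemmas, and Section 5 deduces the theorem. Section 6 compares the argument with its closest predecessors.

## 2 The forest model. Formulation and results

Let $F_0$ be a finite directed forest. For an edge $e$, let $N(e)$ be the set of its immediate successors, and let $T(e)$ consist of $e$ and all its descendants. A *state* $x$ is a set of edges none of which descends from another. Its elements are called *available*. Put $F(x)=\bigcup_{e\in x}T(e)$.

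In state $x$ the decision maker (DM) either quits, which is the action $e_*$, or tests some $e\in x$. The test pays $r(e)\in\mathbb R$ and has a random *outcome*, independent of the past:

- with probability $q(e)$ the process *terminates*;
- with probability $p_D(e)$ the outcome is the set $D\subset N(e)$, and the new state is $(x\setminus e)\cup D$.

Here $q(e)+\sum_D p_D(e)=1$. Strategies may be randomized and may depend on the history. For a strategy $\pi$ and an initial state $x$, let $R^\pi(x)$ be the expected total reward and $Q^\pi(x)$ the probability of termination. Quitting does not count as termination.

**Problem A.** *Maximize $R^\pi(x)$ over all strategies.*

**Problem B.** *Maximize $R^\pi(x)$ over the strategies that quit only in the empty state.*

**Problem C$(e)$.** *Find a strategy attaining the index*

$$\alpha(e)=\max_\pi \frac{R^\pi(\{e\})}{Q^\pi(\{e\})}, \tag{1}$$

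*where $\pi$ ranges over the finitely many nonrandomized strategies that begin by testing $e$.*

A ratio $R/0$ is read as $+\infty$, $0$ or $-\infty$ according to the sign of $R$. In [6] the index is defined by a recursion over a smaller class of strategies. We show in Section 5 that the two definitions agree.

For $c\in[-\infty,+\infty]$, an *$(\alpha,c)$-priority rule*, or $(\alpha,c)$-PR, tests an available edge of largest index if that index is at least $c$, and quits otherwise. Ties may be broken in any way.

**Assumption U.** *The indices are nonzero and pairwise distinct.*

**Theorem 1.** (a) *Every $(\alpha,0)$-PR is optimal in Problem A.*

(b) *Every $(\alpha,-\infty)$-PR is optimal in Problem B.*

(c) *Every $(\alpha,\alpha(e))$-PR started from $\{e\}$ is optimal in Problem C$(e)$.*

*If U holds and no index equals $+\infty$, the optimal strategy in each problem is unique up to histories of probability zero.*

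Two details differ from the wording of [6]. Both concern edges with $q(e)=0$, and both are needed for the statement to be true.

**Remark 1.** In [6] the sign convention for $R/0$ is stated for leaves, whereas formula (6) there assigns $-\infty$ to every such ratio. The sign convention must be used for the other edges too. Otherwise, on a path of two edges with $q=0$ and $r=1$, the first edge would have index $-\infty$ and (a) would fail.

**Remark 2.** Assumption U makes the priority rules unique, but if some index is $+\infty$, other strategies may be optimal as well. Let $x=\{1,2\}$, where edge 1 is a leaf and edge 2 surely opens a leaf 3. Take $(r,q)=(1,0),\,(-1,0),\,(2,1)$ for edges $1,2,3$. The indices are $+\infty,1,2$, so U holds. Yet the orders $1,2,3$ and $2,1,3$ both earn the optimal reward 2 in Problems A and B. For Problem C, add a root with $(r,q)=(-\frac12,\frac12)$ that opens $\{1,2\}$ with probability $\frac12$. Its index $\frac12$ is attained with either order.

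## 3 The idea in an elementary situation

This section is only an illustration. Take two leaves with $q_1,q_2>0$ and indices $\alpha_i=r_i/q_i$, where $\alpha_1>\alpha_2>0$. Charge the DM a price $c$ if termination occurs, and ask how much she loses by starting with edge 1.

For $\alpha_2\le c\le\alpha_1$, edge 1 is worth testing and edge 2 adds nothing, so she loses nothing. For $c<\alpha_2$ both edges are worth testing. The probability of paying the price is then $1-(1-q_1)(1-q_2)$ in either order, so the loss does not depend on $c$. By continuity it is still zero. Taking $c=0$ gives Mitten's rule, although the rewards of the two orders were never computed.

On a forest the reasoning is the same. Lemma 1 says which edges are worth testing. Lemma 2 says that their order does not affect the probability of termination. Lemma 3 concludes that the loss is constant.

## 4 Auxiliary results

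For a real price $c$, put $J_c^\pi(x)=R^\pi(x)-cQ^\pi(x)$. This is the expected total reward when a test of $e$ pays $r(e)-cq(e)$. Let $V_c(x)$ be its maximum over all strategies, and $V_c(x,e)$ its maximum over those that test $e\in x$ first. The Bellman equations are

$$V_c(x)=\max\Big\{0,\ \max_{e\in x}V_c(x,e)\Big\},\qquad V_c(x,e)=r(e)-cq(e)+\sum_D p_D(e)\,V_c\big((x\setminus e)\cup D\big). \tag{2}$$

Nonrandomized strategies suffice, so both values are maxima of finitely many affine functions of $c$. In particular they are continuous in $c$.

The *loss* of an action is $\Delta_c(x,e)=V_c(x)-V_c(x,e)$ for a test and $\Delta_c(x,e_*)=V_c(x)$ for quitting. Losses are nonnegative. Summing (2) along the states $X_n$ and actions $A_n$ of a strategy gives the usual identity

$$V_c(x)-J_c^\pi(x)=E_x^\pi\sum_n\Delta_c(X_n,A_n). \tag{3}$$

Finally, write $v_c(e)=V_c(\{e\},e)$. This is the maximum of $R^\pi-cQ^\pi$ over the strategies in (1), so

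$$v_c(e)\ge0\ \text{ if } c\le\alpha(e),\qquad v_c(e)\le0\ \text{ if } c\ge\alpha(e). \tag{4}$$

**Lemma 1.** *Let a state $x$ be the disjoint union of $y$ and $z$. Then*

$$V_c(y)\le V_c(x)\le V_c(y)+V_c(z),\qquad V_c(y,e)\le V_c(x,e)\le V_c(y,e)+V_c(z)\quad(e\in y).$$

*If all indices in $z$ are at most $c$, then $V_c(z)=0$, so all four inequalities are equalities.*

Proof. The lower bounds hold because the DM can ignore $z$. For the upper bounds use induction on $|F(x)|$. Insert the first bound for the states $(x\setminus e)\cup D$ into (2). Since $\sum_Dp_D(e)\le1$ and $V_c(z)\ge0$, this gives the second bound for $x$. Hence $V_c(x,e)\le V_c(y)+V_c(z)$ for $e\in y$, and by symmetry for $e\in z$. This gives the first bound for $x$.

The last claim follows from the first bound, because $V_c(\{e\})=0$ when $\alpha(e)\le c$, by (4). ∎

We say that a strategy *exhausts* a set of edges $H$ if it tests only edges of $H$ and quits only when none of them is available.

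To compare strategies, draw the outcomes of all edges independently in advance, and reveal each outcome when its edge is tested. Given the initial state $x$, call an edge of $H$ *reachable* if it belongs to $x$ or, recursively, to the outcome of a reachable edge of $H$. This notion does not involve any strategy.

**Lemma 2.** *A strategy exhausting $H$ terminates if and only if some reachable edge has the outcome "termination". Otherwise it tests exactly the reachable edges. In particular, all strategies exhausting $H$ have the same $Q^\pi(x)$.*

Proof. Such a strategy tests only reachable edges, and it cannot quit before it has tested all of them. ∎

**Lemma 3.** *For $e\in x$, the loss $\Delta_c(x,e)$ is the same for all real $c\le\alpha(e)$.*

Proof. Fix $c<\alpha(e)$ and let $H=\{g:\alpha(g)>c\}$. In a state $y$ disjoint from $H$, quitting is optimal by Lemma 1. In any other state $y$, Lemma 1 and (2) give

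$$V_c(y)=V_c(y\cap H)=\max_{g\in y\cap H}V_c(y\cap H,g)=\max_{g\in y\cap H}V_c(y,g).$$

The zero in (2) can be dropped here because $V_c(y\cap H,g)\ge v_c(g)\ge0$. So in such a state it is optimal to test some edge of $H$.

Thus $V_c(x)$ is attained by a strategy exhausting $H$. Since $e\in H$, so is $V_c(x,e)$. By Lemma 2 the term $cQ^\pi(x)$ is common to all such strategies, and it cancels:

$$\Delta_c(x,e)=\max\{R^\pi(x):\pi\text{ exhausts }H\}-\max\{R^\pi(x):\pi\text{ exhausts }H\text{ and starts with }e\}. \tag{5}$$

The right side depends on $c$ only through $H$. The continuous function $c\mapsto\Delta_c(x,e)$ therefore takes finitely many values on the interval $c\le\alpha(e)$, so it is constant there. ∎

**Corollary 1.** *For real $c$, every action of an $(\alpha,c)$-PR has zero loss at price $c$. Hence such a rule maximizes $J_c^\pi$ from every state.*

Proof. When the rule quits in a state $x$, all indices in $x$ are below $c$, and $V_c(x)=0$ by Lemma 1. Otherwise it tests an edge $e$ whose index $a\ge c$ is the largest in $x$.

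If $a$ is finite, raise the price to $a$. Lemma 1 and (4) give $V_a(x)=0\le v_a(e)\le V_a(x,e)$. So $\Delta_a(x,e)=0$, and $\Delta_c(x,e)=0$ by Lemma 3.

If $a=+\infty$, raise the price above all finite indices. The set $H$ in (5) then consists of the edges of index $+\infty$, and these have $q=0$ by (1). By Lemma 2, all strategies exhausting $H$ almost surely test the same edges. So (5) vanishes, and Lemma 3 applies again. ∎

## 5 Proof of Theorem 1

**Part (a).** This is Corollary 1 with $c=0$.

**Part (b).** Take a real $c$ below all finite indices. The strategies allowed in Problem B are those exhausting $F_0$, so they share the same $Q^\pi(x)$. By (3), Problem B amounts to minimizing the expected total loss at price $c$. By Corollary 1, an $(\alpha,-\infty)$-PR incurs no loss except at edges of index $-\infty$. If there are no such edges, we are done.

Let $\alpha(e)=-\infty$. Every strategy in (1) then has $Q^\pi=0$ and $R^\pi<0$. From any state $y\ni e$, the DM can work in $T(e)$ with no risk of termination and turn to $y\setminus e$ afterwards. So the bound $V_c(y,e)\le v_c(e)+V_c(y\setminus e)$ of Lemma 1 is attained. As $V_c(y\setminus e)=V_c(y)$, we get

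$$\Delta_c(y,e)=-v_c(e)>0. \tag{6}$$

This holds for every real $c$, and the loss does not depend on $y$.

The PR tests such an edge only when all available edges have index $-\infty$, and then almost surely no termination follows. In that event every allowed strategy tests the same edges, by Lemma 2, and so incurs the same losses (6). Thus the total loss of the PR is almost surely no larger than that of any allowed strategy.

**Part (c).** Put $a=\alpha(e)$. Let $\pi$ be an $(\alpha,a)$-PR and let $\sigma$ attain (1), both started from $\{e\}$. If $a=-\infty$, every strategy in (1) is optimal. Otherwise choose a real $c<a$ with no index in $[c,a)$. Then $\pi$ is also an $(\alpha,c)$-PR, so $J_c^\pi\ge J_c^\sigma$ by Corollary 1.

If $a=+\infty$, then $\pi$ tests only edges with $q=0$. Hence $Q^\pi=Q^\sigma=0$ and $R^\pi\ge R^\sigma>0$, as required.

If $a$ is finite, Corollary 1 gives $J_a^\pi=V_a(\{e\})=0$, that is, $R^\pi=aQ^\pi$. Also $R^\sigma=aQ^\sigma$, so $J_c^\pi\ge J_c^\sigma$ reads $Q^\pi\ge Q^\sigma$. Either $Q^\pi>0$, or $Q^\pi=Q^\sigma=0$ and $a=0$. In both cases $R^\pi/Q^\pi=a$.

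**Agreement with the recursive index.** In [6] a leaf has index $r(e)/q(e)$, as in (1). For any other edge $e$, the index is the supremum over $c$ of the ratio $R/Q$ for the strategy that tests $e$ and then follows the $(\alpha,c)$-PR. Suppose the two definitions agree on the descendants of $e$. Each of these strategies competes in (1), and by (c) one of them attains (1). So the definitions agree at $e$, and hence everywhere.

**Uniqueness.** Assume U, and that no index is $+\infty$. For an edge $e$ of finite index, let $Q_e$ be the termination probability of the rule in (c). The proof of (c) shows that $Q_e>0$, since $\alpha(e)\ne0$.

*Claim. If $c$ is real and no edge of $x$ has index $c$, then every action in $x$ other than that of the $(\alpha,c)$-PR has positive loss.*

Quitting while some $e\in x$ has $\alpha(e)>c$ loses $V_c(x)\ge(\alpha(e)-c)Q_e>0$. Tests of edges of index $-\infty$ are covered by (6). It remains to consider a test of an edge $e$ of finite index $a$, where either $a<c$, or $a>c$ and $y=x\setminus e$ contains an edge $g$ of larger index.

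Choose $t>a$ with no index in $(a,t]$. By U, no edge other than $e$ has its index in $[a,t]$. So by Corollary 1, the values $v_s(e)$, $V_s(y)$ and $V_s(x,e)$ are attained for all $s\in[a,t]$ by three fixed strategies, each exhausting $\{\alpha\ge a\}$. By Lemma 2 and the independence of the outcomes in $T(e)$ and $F(y)$, their termination probabilities have the form

$$Q_e,\qquad Q',\qquad Q_e+Q'-Q_eQ'.$$

Suppose $a<c$. The nonincreasing function $v_s(e)$ equals $(a-s)Q_e$ on $[a,t]$, so $v_c(e)<0$. Lemma 1 gives $\Delta_c(x,e)\ge-v_c(e)>0$.

Suppose $c<a<\alpha(g)$. Then $Q'\ge Q_g>0$ by Lemma 2. The function

$$h(s)=v_s(e)+V_s(y)-V_s(x,e)$$

is nonnegative by Lemma 1 and has slope $-Q_eQ'<0$ on $[a,t]$, so $h(a)>0$. Since $v_a(e)=0$ and $V_a(y)=V_a(x)$, Lemma 3 gives $\Delta_c(x,e)=\Delta_a(x,e)=h(a)>0$. This proves the claim.

In Problem A, uniqueness follows from (3) and the claim with $c=0$.

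In Problem B, take $c$ as in part (b). An optimal strategy must almost surely have the same total loss as the PR. It therefore incurs no loss at edges of finite index, so by the claim it tests such an edge only when that edge has the largest available index. By (6), it also tests an edge of index $-\infty$ only on the event of no termination. It cannot do so while an edge $g$ of finite index is available, since termination would then follow with probability at least $Q_g>0$. So it coincides with the PR.

In Problem C$(e)$ with $a=\alpha(e)$ finite, an optimal strategy has $J_a^\pi=0=V_a(\{e\})$. Apply (3), and apply the claim with $c=a$ to every state after the first. If $\alpha(e)=-\infty$, an edge opened by $e$ with positive probability could never lead to termination. Its index would be $0$ or $\pm\infty$, which our assumptions exclude. So there is only one strategy. ∎

## 6 Connection with earlier proofs and concluding remarks

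Charging $c$ for termination is the same, up to an additive constant, as paying $c$ for quitting. Our price is thus the retirement reward of Whittle [13], and exhausting strategies correspond to his write-off policies. For ordinary bandits, Tsitsiklis [8] obtained the optimality of write-off policies directly from an inequality for the value function. Lemma 1 and the first half of the proof of Lemma 3 adapt that idea to forests. Lemma 2 is a pathwise form of Lemma 1 of [6], and the standard device of drawing outcomes in advance replaces the induction used there.

Our contribution is to prove Lemma 3 directly and to deduce the theorem from it. In related models, constancy of the loss can be read off once a formula for the optimal value is known, as in [13] or in the loss decomposition of [10]. Here it comes first, from the cancellation in (5), and the formula is never needed. Choi [1] also varies a parameter, the inspection cost, in a recent proof of Pandora's rule. That argument compares two regret integrals within an induction on the number of options.

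Compared with [6, 7, 9], no strategy is rearranged, no reduced model is built, and the theorem is never assumed for a smaller forest. The only induction in Section 4 is the subadditivity bound of Lemma 1. Compared with [10, 11, 15], no charges or capped values have to be constructed. Nothing needs to be known in advance about the strategy attaining the index, since its form comes out at the end as part (c). The three parts of the theorem all rest on Corollary 1, applied at price zero, at a sufficiently low price, and at prices near $\alpha(e)$.

## References

1. Choi, M.: Understanding Pandora's rule: why it works and when it works. arXiv:2612.02097 (2026)
2. Denardo, E.V., Rothblum, U.G., Van der Heyden, L.: Index policies for stochastic search in a forest with an application to R&D project management. Math. Oper. Res. **29**, 162–181 (2004)
3. Gittins, J.C., Jones, D.M.: A dynamic allocation index for the sequential design of experiments. In: Gani, J., et al. (eds) Progress in Statistics. North-Holland, Amsterdam, 241–266 (1974)
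4. Keller, G., Oldale, A.: Branching bandits: a sequential search process with correlated pay-offs. J. Econom. Theory **113**, 302–315 (2003)
5. Mitten, L.G.: An analytic solution to the least cost testing sequence problem. J. Industr. Eng. **11**, 17 (1960)
6. Presman, E., Sonin, I.: A Gittins type index theorem for randomly evolving graphs. In: Kabanov, Yu., Liptser, R., Stoyanov, J. (eds) From Stochastic Calculus to Mathematical Finance. Springer, Berlin (2006)
7. Sethuraman, J., Tsitsiklis, J.N.: Stochastic search in a forest revisited. Math. Oper. Res. **32**, 589–593 (2007)
8. Tsitsiklis, J.N.: A lemma on the multiarmed bandit problem. IEEE Trans. Autom. Control **31**, 576–577 (1986)
9. Tsitsiklis, J.N.: A short proof of the Gittins index theorem. Ann. Appl. Probab. **4**, 194–199 (1994)
10. Vu, L., Choi, J.B., Ravindran, B., Fu, Z.: The staged Pandora's box. arXiv:2611.02722 (2026)
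11. Weber, R.: On the Gittins index for multiarmed bandits. Ann. Appl. Probab. **2**, 1024–1033 (1992)
12. Weiss, G.: Branching bandit processes. Probab. Engrg. Inform. Sci. **2**, 269–278 (1988)
13. Whittle, P.: Multi-armed bandits and the Gittins index. J. Roy. Statist. Soc. B **42**, 143–149 (1980)
14. Whittle, P.: Arm-acquiring bandits. Ann. Probab. **9**, 284–292 (1981)
15. Zhang, Y.: Nested search. arXiv:2602.03720 (2026)
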